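# Order-Optimal Directions for Two-Simulation Optimization with Multiple-Time-Scale Noise: A Weak-ℓ¹ Law and a Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a random-direction algorithm with common random numbers can gain from a better choice of directions. The objective is quadratic with a known Hessian, the gradient noise is stationary and does not depend on the parameter, and one finite difference is observed per simulation window. Suppose that the $r$ noise components are independent and exponentially correlated, with rates $\nu_1\ge\dots\ge\nu_r$ per window, truncated at one. Independent random directions then inflate the covariance of the full-gradient algorithm by a factor of order $1+\sum_k\nu_k$. We construct periodic Hadamard directions with unequal amplitudes for which the factor has order at most $1+\max_k k\nu_k$. For Gaussian noise, no adaptive procedure improves on this order. The gain over independent directions can be of order $\log r$. We prove that it is never larger for Gaussian noise with the covariance of a reversible Markov process.

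**Key Words.** Stochastic approximation, random directions, common random numbers, Hadamard matrices, lower bounds, multiple time scales.

## 1. Introduction

This work asks how far the algorithm of Yin, Zhang, Yan, and Boukas (Ref. 1) can be improved. That algorithm tunes $r$ threshold values. In each window of fixed length $T$, it draws a Bernoulli vector $\Delta$, simulates the values $\theta\pm\delta\Delta$ with common random numbers, and moves along $\Delta$. The noise is stationary and may be correlated across windows.

In the rate-of-convergence theorem of Ref. 1, the limit diffusion is driven by the long-run covariance $\Sigma$ of the gradient noise, as if the whole gradient were observed. The calculation uses $\Delta'\Delta=1$, whereas $\Delta'\Delta=r$, and the true covariance is larger. We determine how close to $\Sigma$ a procedure can come. The answer depends on the spread of the time scales of the noise, which is often wide in manufacturing (Ref. 2).

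We first recall the related work. Bernoulli directions are due to Spall (Ref. 3). For independent noise, Duchi, Jordan, Wainwright, and Wibisono (Ref. 4) found the worst-case dimension dependence of two-point methods. Chen, Lai, Li, and Zhang (Ref. 5) computed the asymptotic covariance for independent directions; see also Ma and Huang (Ref. 6). The closest result is that of Prokhorov, Chebykin, Gasnikov, and Beznosikov (Ref. 7). For Markovian noise with mixing time $\tau$, they showed that random directions have complexity proportional to $r+\tau$, which is optimal up to logarithms in the worst case. Their description of the noise by one mixing time does not determine what is optimal for a given noise with several time scales.

Structured directions are not new. Hadamard perturbations appear in Bhatnagar, Fu, Marcus, and Wang (Ref. 8), and sinusoidal ones in Schruben and Cogliano (Ref. 9). Lauand and Meyn (Ref. 10) use negatively correlated directions in one-measurement algorithms.

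Our setting is a quadratic objective with a known Hessian, parameter-independent noise, and one finite difference per window. Call $\kappa$ an inflation factor of a procedure if its asymptotic covariance is at most $\kappa$ times that of the averaged full-gradient algorithm. Suppose that the noise components are independent and exponentially correlated, with rates $\lambda_1\ge\dots\ge\lambda_r$, and put $\nu_k=\min\{1,\lambda_kT/\pi\}$. Up to absolute constants, the best inflation factor is

$$1+\sum_k\nu_k\quad\text{for independent directions},\qquad 1+\max_k k\nu_k\quad\text{for arbitrary procedures}.$$

Thus the $\ell^1$ norm of the rates is replaced by their weak-$\ell^1$ norm. The upper bounds hold for any noise distribution. The lower bounds for arbitrary procedures are proved for Gaussian noise.

In that case, if $\nu_k=\Lambda/k$ with $\Lambda\le1$, the optimal factor exceeds one by an amount of order $\Lambda^2$ in every dimension. Independent directions and all adaptive coordinate schemes have factors of order at least $\Lambda\log r$. We also find the order of the optimal risk for every quadratic loss. Finally, for Gaussian noise with the covariance of any reversible Markov process, we show that $\log r$ is the largest possible order of the gain over independent directions.

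The construction lets all time scales use the same observations. Slow coordinates receive larger amplitudes, which protects them from the fast noise. Their Hadamard columns avoid small neighborhoods of the columns of the fast coordinates, which protects those in return. Unequal amplitudes play a similar role in wireless scheduling (Ref. 11). The lower bound adapts the rank argument behind the Welch bound (Ref. 12).

Section 2 describes the model. Section 3 analyzes independent directions, constructs the new ones, and proves the lower bounds. Section 4 treats a hedging-point example, and Section 5 discusses limitations.

## 2. Formulation

Throughout, $r\ge2$ and a prime denotes transposition. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\preceq$ for the semidefinite order.

Let $\xi(\cdot)$ be a stationary process whose law does not depend on $\theta\in\mathbb R^r$. The profit rate is

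$$G(\theta,\xi)=-\tfrac12\theta'H\theta+\theta'[H\theta^*+g(\xi)]+g_0(\xi),\tag{1}$$

where $H\succ0$ is known, $\theta^*$ is unknown, and $Eg(\xi(t))=0$. In window $n$, one chooses $\theta_n$ and $\Delta_n$ and observes

$$D_n=\frac1{2\delta T}\int_{nT}^{(n+1)T}[G(\theta_n+\delta\Delta_n,\xi(t))-G(\theta_n-\delta\Delta_n,\xi(t))]\,dt=\Delta_n'[\zeta_n-H(\theta_n-\theta^*)].\tag{2}$$

Here $\zeta_n$ is the average of $g(\xi(t))$ over the window. Let $f$ be its spectral density, so that

$$E\zeta_{n+k}\zeta_n'=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega .$$

Put $R=E\zeta_n\zeta_n'$ and $\Sigma=f(0)$. By a linear change of $\theta$, we normalize $\Sigma=I$.

A *procedure* chooses $(\theta_n,\Delta_n)$ measurably from $D_0,\dots,D_{n-1}$ and an independent randomization. It may use $H$ and the law of the noise. After $n$ windows, it reports an estimate $\hat\theta_n$. With $e_n=H(\hat\theta_n-\theta^*)$, we say that it *attains* $\Xi$ if

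$$nEe_ne_n'\preceq\Xi+o(1)(1+|\theta^*|^2)I,\tag{3}$$

where $o(1)$ does not depend on $\theta^*$. Averaging full gradients would give $\Xi=I$. For nonsingular $B$, define

$$\kappa^*=\inf\{\kappa:\kappa I\text{ is attained}\},\qquad V^*(B)=\inf\{\operatorname{tr}B\Xi B':\Xi\text{ is attained}\}.\tag{4}$$

The choice $B=H^{-1}$ gives the mean squared error, and $B=(2H)^{-1/2}$ gives the lost profit.

All our upper bounds use the recursion of Ref. 1 with a decreasing matrix gain,

$$\theta_{n+1}=\theta_n+\frac1{n+1}H^{-1}W^{-1}\Delta_nD_n,\qquad\theta_0=0,\qquad\hat\theta_n=\theta_n,\tag{5}$$

where $W$ is the average of $\Delta_n\Delta_n'$. Let $\kappa_{\rm ind}$ and $V_{\rm ind}(B)$ be the infima in (4) over recursions (5) with bounded i.i.d. directions of any law.

**Example 2.1.** Let the components of $g(\xi(t))$ be independent, with autocorrelations $e^{-\lambda_i|t|}$ and $\lambda_1\ge\dots\ge\lambda_r>0$. This covers independent two-state Markov chains, for which $\lambda_i$ is the sum of the two transition rates. It also covers independent Ornstein–Uhlenbeck processes.

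## 3. Asymptotic Efficiency of the Algorithms

For $0<\nu\le1$ and $|\omega|\le\pi$, put $p_\nu(\omega)=\min\{1,(\pi\nu/\omega)^2\}$. Then $p_\nu\ge\nu^2$, and the mean of $p_\nu$ over $[-\pi,\pi]$ lies in $[\nu,2\nu]$. Each result below uses some of the following conditions.

**(A1)** $f$ is continuous on the circle and positive definite, and $f(0)=I$.

**(A2)** $Eg(\xi(t))g(\xi(0))'=\int_{(0,\infty)}e^{-\lambda|t|}\mu(d\lambda)$ for a real positive semidefinite matrix measure $\mu$ with $\int\lambda^{-1}\mu(d\lambda)$ finite.

**(A3)** There are $1\ge\nu_1\ge\dots\ge\nu_r>0$ such that $f(\omega)\preceq I$ and $\omega^2f(\omega)\preceq\pi^2\operatorname{diag}(\nu_i^2)$ for $|\omega|\le\pi$.

**(A4)** With the same $\nu_i$, there is $\gamma\in(0,1/2]$ such that $f(\omega)\succ\gamma\operatorname{diag}(p_{\nu_i}(\omega))$ for $|\omega|\le\pi$.

**(A5)** $\{\zeta_n\}$ is Gaussian.

**Remark 3.1.** By the spectral theorem, (A2) holds for a square-integrable function, with finite long-run covariance, of any stochastically continuous reversible Markov process. Conditions (A3) and (A4) require neither the Markov property nor independent components.

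**Lemma 3.1.** Under (A1) and (A2), there is a positive semidefinite matrix measure $Q$ on $(0,1]$ with total mass $I$ such that

$$\tfrac15\int p_\nu(\omega)\,Q(d\nu)\prec f(\omega)\preceq\int p_\nu(\omega)\,Q(d\nu).\tag{6}$$

Hence (A3) holds after a rotation, the $\nu_i^2$ being the eigenvalues of $\int\nu^2Q(d\nu)$. In Example 2.1, (A3) and (A4) hold with $\nu_i=\min\{1,\lambda_iT/\pi\}$ and $\gamma=1/5$.

**Proof.** Write $\omega_k=\omega+2\pi k$. Averaging over windows and sampling give

$$f(\omega)=\int f_{\lambda T}(\omega)\frac{2\mu(d\lambda)}{\lambda T},\qquad f_x(\omega)=\sum_{k\in\mathbb Z}\frac{x^2}{x^2+\omega_k^2}\cdot\frac{4\sin^2(\omega/2)}{\omega_k^2}.$$

The second factors sum to one, and the one with $k=0$ is at least $4/\pi^2$. The first factor is largest at $k=0$, where it lies between $p_\nu/2$ and $p_\nu$, with $\nu=\min\{1,x/\pi\}$. Thus $(2/\pi^2)p_\nu\le f_x\le p_\nu$, and $2/\pi^2>1/5$. Let $Q$ be the image of $2\mu(d\lambda)/(\lambda T)$ under $\lambda\mapsto\min\{1,\lambda T/\pi\}$. □

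### 3.1. Independent Directions

We begin by identifying the covariance of (5). Put $M_t=W^{-1}\Delta_t\Delta_t'$.

**Lemma 3.2.** Assume (A1). Let the directions be bounded and independent of the noise. Suppose that either

(a) they are i.i.d. and $W=E\Delta_t\Delta_t'$ is nonsingular, or

(b) they have a fixed period, over which $\Delta_t\Delta_t'$ has a nonrandom nonsingular average $W$.

Then $nEe_ne_n'=\Xi+o(1)(1+|\theta^*|^2)$, where $\Xi=\lim_n n^{-1}\operatorname{Cov}\sum_{t<n}M_t\zeta_t$. In case (a),

$$\Xi=I-R+E[(\Delta'R\Delta)W^{-1}\Delta\Delta'W^{-1}].\tag{7}$$

**Proof.** In case (a), $EM_t=I$, so Fejér's theorem gives (7). In case (b), the limit exists by expanding $M_t$ in a finite Fourier series and applying the same theorem.

By (2) and (5), $e_{n+1}=e_n+M_n(\zeta_n-e_n)/(n+1)$. Therefore

$$ne_n=\sum_{t<n}M_t\zeta_t+\sum_{t<n}(I-M_t)e_t.\tag{8}$$

It suffices to show that the second sum has $L^2$ norm $o(\sqrt n)(1+|\theta^*|)$. Let $x_n$ be the $L^2$ norm of $e_n$, and let $c$ denote constants free of $n$ and $\theta^*$.

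In case (a), the second sum is a martingale given the noise. Its mean square is at most $cy_{n-1}$, where $y_n=\sum_{t\le n}x_t^2$. By (8), $y_n\le(1+c/n^2)y_{n-1}+c/n$. Hence $y_n\le c[x_0^2+\log(n+1)]$.

In case (b), the partial sums of $I-M_t$ are bounded, and $e_{t+1}-e_t$ has norm at most $c(1+x_t)/(t+1)$. Summation by parts bounds the norm of the second sum by $c(1+\max_{t<n}x_t)\log(n+1)$. Then (8) gives $x_n\le1+\frac12\max_{t<n}x_t$ beyond a fixed index. Hence $\sup_nx_n\le c(1+x_0)$, and the claim follows. □

For independent noise, (7) reduces to the formula of Ref. 5. Optimizing it provides our benchmark.

**Theorem 3.1.** Assume (A1) and $R\preceq I$. Then

$$V_{\rm ind}(B)=|B|^2-|BR^{1/2}|^2+\|BR^{1/2}\|_*^2,\qquad\operatorname{tr}R\le\kappa_{\rm ind}\le2+\operatorname{tr}R.\tag{9}$$

Under (A3) and (A4), $\gamma\sum_i\nu_i\le\operatorname{tr}R\le2\sum_i\nu_i$.

**Proof.** Since $BR^{1/2}=E[BW^{-1}\Delta\Delta'R^{1/2}]$,

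$$\|BR^{1/2}\|_*^2\le\big(E|BW^{-1}\Delta|\,|R^{1/2}\Delta|\big)^2\le E\big[|BW^{-1}\Delta|^2\,\Delta'R\Delta\big].$$

With (7), this gives the lower bound on $V_{\rm ind}$. For equality, take a singular value decomposition $BR^{1/2}=\sum_is_iy_iz_i'$ and independent random signs $\varepsilon_i$, and let $\Delta=R^{-1/2}\sum_i\sqrt{s_i}\,\varepsilon_iz_i$. Then $|BW^{-1}\Delta|^2=\Delta'R\Delta=\sum_is_i$.

Taking $B=R^{1/2}$ yields $\kappa_{\rm ind}\operatorname{tr}R\ge(\operatorname{tr}R)^2$. For Bernoulli directions, (7) equals $(1+\operatorname{tr}R)I+R-2\operatorname{diag}R$, which is at most $(2+\operatorname{tr}R)I$. The last assertion follows by integrating $\gamma p_{\nu_i}\le f_{ii}\le p_{\nu_i}$. □

### 3.2. Hadamard Directions

For a binary word $a=(a^0,\dots,a^{L-1})$, define the Walsh sequence $w_a(t)=(-1)^{\sum_ua^ut^u}$, where $t^0,t^1,\dots$ are the binary digits of $t$, lowest first. These sequences are the periodically extended columns of a Hadamard matrix of order $2^L$. Put $\rho(a,b)=2^{-u}$ if $u$ is the first position at which $a$ and $b$ differ, and $\rho(a,a)=0$. This is an ultrametric.

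By *Hadamard directions*, we mean

$$\Delta_{t,i}=\varepsilon_i\,d_i\,w_{b_i}(t),\tag{10}$$

with distinct words $b_i$, amplitudes $d_i>0$, and independent random signs $\varepsilon_i$ drawn once. Lemma 3.2(b) applies with $W=\operatorname{diag}(d_i^2)$.

**Lemma 3.3.** Under (A1) and (A3), the directions (10) give

$$\Xi\preceq I+2\operatorname{diag}(J_i),\qquad J_i=\sum_{j\ne i}\frac{d_j^2}{d_i^2}\min\Big\{1,\frac{\pi^2\nu_j^2}{\rho(b_i,b_j)^2}\Big\}.$$

**Proof.** Put $X_{ij}=(d_j/d_i)\sum_{t<n}w_{b_i}(t)w_{b_j}(t)\zeta_{t,j}$. For $z\in\mathbb R^r$,

$$z'\sum_{t<n}M_t\zeta_t=z'\sum_{t<n}\zeta_t+\sum_{i<j}\varepsilon_i\varepsilon_j(z_iX_{ij}+z_jX_{ji}).$$

The terms on the right are uncorrelated. Hence

$$z'\Xi z\le|z|^2+2\sum_{i\ne j}z_i^2\lim_nn^{-1}EX_{ij}^2.$$

Let $w=w_{b_i}w_{b_j}$ and $\rho(b_i,b_j)=2^{-u}$. The sequence $w$ sums to zero on aligned blocks of length $2^{u+1}$, so its partial sums are bounded by $2^u$. Expand $w(t)=\sum_kc_ke^{i\omega_kt}$ with $0<|\omega_k|\le\pi$. Parseval's identity, applied to $w$ and to its partial sums, gives

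$$\sum_k|c_k|^2=1,\qquad\sum_k\frac{|c_k|^2}{\omega_k^2}\le\sum_k\frac{|c_k|^2}{|e^{i\omega_k}-1|^2}\le4^u.$$

Finally, $n^{-1}EX_{ij}^2\to(d_j/d_i)^2\sum_k|c_k|^2f_{jj}(\omega_k)$, and $f_{jj}\le p_{\nu_j}$. □

The next lemma is the main step of the construction. Evenly spread words are at distance only about $1/j$ when $j$ of them have been placed. We keep the later words much farther than this from the early ones.

**Lemma 3.4.** For $q\ge1$ and $L=\lceil\log_2(6q)\rceil$, there are distinct words $a_1,\dots,a_q$ of length $L$ such that

$$\sum_{j\ne i}j^{-3/2}\rho(a_i,a_j)^{-2}\le1296\,i^{1/2},\qquad i=1,\dots,q.\tag{11}$$

**Proof.** Choose the words successively so that

$$\rho(a_i,a_j)\ge s_{ij}=\tfrac16\,i^{-5/6}j^{-1/6},\qquad i<j.\tag{12}$$

Since $2^{-L}\le s_{ij}\le1$, the proportion of words at distance less than $s_{ij}$ from $a_i$ is at most $s_{ij}$. Also $\sum_{i<j}s_{ij}<1$ for each $j$. Thus a choice of $a_j$ always exists.

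We need a counting bound. Suppose that the words of a set $\mathcal S$ are at mutual distance at least $s$, and at distance at least $d\ge s$ from a word $a$. Those at distance $2^{-u}$ from $a$ share the digits $0,\dots,u$. Any two of them differ at a position not exceeding $\log_2(1/s)$. So there are at most $2^{-u}/s$ of them, and

$$\sum_{b\in\mathcal S}\rho(a,b)^{-2}\le\sum_{u:\,2^{-u}\ge d}\frac{2^u}{s}\le\frac2{sd}.\tag{13}$$

Fix $i$. For real $x\ge1$, let $Z(x)=\sum_{j\le x,\,j\ne i}\rho(a_i,a_j)^{-2}$. By (12), the words with indices at most $x$ are at mutual distance at least $s=1/(6x)$.

If $x\ge i$, then (13) applies with $d=i^{-5/6}x^{-1/6}/6$. It gives $Z(x)\le72\,i^{5/6}x^{7/6}$.

If $x<i$, at most one of these words is at distance less than $s$ from $a_i$, because $\rho$ is an ultrametric. By (12), it contributes at most $36x^{5/3}i^{1/3}$. By (13), the others contribute at most $72x^2$. Hence $Z(x)\le108\,x^{5/3}i^{1/3}$.

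The left side of (11) therefore equals

$$\frac32\int_1^\infty Z(x)x^{-5/2}\,dx\le\frac32\,(108\cdot6+72\cdot3)\,i^{1/2}=1296\,i^{1/2}.\qquad\square$$

From now on, $K=3\times10^5$ and

$$\Lambda=\max_{k\ge1}k\nu_k,\qquad\Lambda_*=\max_{k\ge2}k\nu_k.$$

**Theorem 3.2.** Assume (A1) and (A3).

(i) With the words of Lemma 3.4 for $q=r$ and the amplitudes $d_i=i^{1/4}$, the recursion (5) attains $(1+K\Lambda^2)I$. These directions have period less than $12r$ and do not depend on the values of the $\nu_i$.

(ii) Let $\kappa_1,\dots,\kappa_r\ge1$ satisfy $\nu_k\sum_{i\le k}1/\kappa_i\le1$ for all $k$. Then suitable Hadamard directions attain $K\operatorname{diag}(\kappa_i)$.

**Proof.** For (i), the bound $\nu_j\le\Lambda/j$ and (11) give $J_i\le1296\pi^2\Lambda^2$. Apply Lemma 3.3.

For (ii), put $S_k=\sum_{i\le k}1/\kappa_i$, and assign coordinate $k$ to the cluster $c(k)=\lceil S_k\rceil$. The sum of $1/\kappa_j$ over any cluster is at most 2. Moreover,

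$$\nu_k\le\min\{1,1/S_k\}\le2/c(k).$$

Take the words of Lemma 3.4 for $q=c(r)$. Let $b_k$ be $a_{c(k)}$ followed by the binary expansion of $k-1$, padded to a common length. Let $d_k^2=c(k)^{1/2}/\kappa_k$.

The cluster of $i$ contributes at most $2\kappa_i$ to $J_i$. The other clusters contribute at most

$$\kappa_i\sum_{c\ne c(i)}2\Big(\frac c{c(i)}\Big)^{1/2}\frac{4\pi^2}{c^2\rho(a_{c(i)},a_c)^2}\le8\pi^2\cdot1296\,\kappa_i.$$

Hence $1+2J_i\le K\kappa_i$. □

**Remark 3.2.** The same matrices $\Xi$ arise for nonquadratic problems. Let $G(\cdot,\xi)$ have uniformly bounded third derivatives, and let its mean have a maximum at $\theta^*$ with Hessian $-H\prec0$. Put $g=G_\theta(\theta^*,\cdot)$, and suppose that the window averages of $G_{\theta\theta}(\theta^*,\xi)+H$ have a bounded spectral density. Given a preliminary estimate $\tilde\theta=\theta^*+o_P(n^{-1/4})$, compute $D_0,\dots,D_{n-1}$ at $\tilde\theta$ with $\delta=n^{-1/2}$. For directions as in Lemma 3.2, Taylor's formula gives

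$$H(\tilde\theta-\theta^*)+\frac1n\sum_{t<n}W^{-1}\Delta_tD_t=\frac1n\sum_{t<n}M_t\zeta_t+o_P(n^{-1/2}).$$

Thus one Newton step has the same leading term as (8).

### 3.3. Lower Bounds and Optimality

For $0<\sigma\le1$, let $\alpha=(1-\sigma)/(1+\sigma)$, and define

$$\phi_\sigma(\omega)=\sigma\sum_{k\in\mathbb Z}\alpha^{|k|}e^{-ik\omega}=\frac{\sigma^2}{\sigma^2\cos^2(\omega/2)+\sin^2(\omega/2)}.$$

Then $\phi_\sigma(0)=1$ and $\phi_\sigma\le p_\sigma$.

**Lemma 3.5.** Let $0\le\alpha<1$, and let $x_t,v_t\in\mathbb R^r$ for $0\le t<n$. If at most $n_1$ of the $x_t$ are nonzero, then

$$\Big\|\sum_tv_tx_t'\Big\|_*^2\le n_1\sum_{s,t}\alpha^{|s-t|}(x_s'x_t)(v_s'v_t).$$

**Proof.** After applying one orthogonal matrix to all the $v_t$, we may assume that $\|\sum_tv_tx_t'\|_*=\sum_tx_t'v_t$. Choose unit vectors $h_t$ with $h_s'h_t=\alpha^{|s-t|/2}$, and set

$$Z=\sum_t(v_t\otimes h_t)(x_t\otimes h_t)'.$$

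Then $\operatorname{tr}Z=\sum_tx_t'v_t$, the double sum equals $|Z|^2$, and $\operatorname{rank}Z\le n_1$. Now use $(\operatorname{tr}Z)^2\le(\operatorname{rank}Z)|Z|^2$. □

**Theorem 3.3.** Assume (A1) and (A5). Suppose that finitely many real matrices $C_l\succeq0$ and numbers $\sigma_l\in(0,1]$ satisfy $\sum_l\phi_{\sigma_l}(\omega)C_l\prec f(\omega)$ for all $\omega$. If a procedure attains $\Xi$, then for every $r\times r$ matrix $B$,

$$\operatorname{tr}B\Xi B'\ge\sum_l\sigma_l\|BC_l^{1/2}\|_*^2+\operatorname{tr}B\Big(I-\sum_lC_l\Big)B'.\tag{14}$$

In particular, $\kappa^*\ge1$.

**Proof.** Let $m=H\theta^*$ be standard normal and independent of the noise and the randomization. By (3), $\limsup_nnE|Be_n|^2\le\operatorname{tr}B\Xi B'$.

The observations are equivalent to $Y_t=\Delta_t'(m+\zeta_t)$. Each $\Delta_t$ is determined by the randomization and the earlier observations. By induction on the number of observations, the conditional law of $(m,\zeta_0,\dots,\zeta_{n-1})$ is therefore Gaussian. Its covariance is the one obtained if the realized directions are fixed in advance.

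With the directions so fixed, the best estimate of $Bm$ has the form $\sum_tv_tY_t$. Consequently, the conditional expectation of $|Be_n|^2$ is at least

$$\min_{v_0,\dots,v_{n-1}}\big\{|B-\tilde B|^2+\mathcal E(f)\big\},\tag{15}$$

where

$$\tilde B=\sum_tv_t\Delta_t',\qquad\hat M(\omega)=\sum_tv_t\Delta_t'e^{it\omega},\qquad\mathcal E(f)=\frac1{2\pi}\int\operatorname{tr}(\hat Mf\hat M^*)\,d\omega.$$

The functional $\mathcal E$ is linear and monotone in $f$. Lemma 3.5, with $x_t=C_l^{1/2}\Delta_t$, gives

$$n\,\mathcal E(\phi_{\sigma_l}C_l)\ge\sigma_l\|\tilde BC_l^{1/2}\|_*^2.$$

Let $\psi=f-\sum_l\phi_{\sigma_l}C_l$, which is continuous and positive definite. Put $q_n(\omega)=\sum_{t<n}e^{it\omega}$, and define a real symmetric matrix $\psi_n$ by

$$\psi_n^{-1}=\frac1{2\pi n}\int\psi^{-1}|q_n|^2\,d\omega.$$

By Fejér's theorem, $\psi_n\to\psi(0)=I-\sum_lC_l$. Since $\tilde B=(2\pi)^{-1}\int\hat M\,\overline{q_n}\,d\omega$, the Cauchy–Schwarz inequality gives

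$$(\operatorname{tr}\tilde BZ')^2\le n\,\mathcal E(\psi)\operatorname{tr}(Z\psi_n^{-1}Z')$$

for every real $Z$. Taking $Z=\tilde B\psi_n$ yields $n\mathcal E(\psi)\ge\operatorname{tr}\tilde B\psi_n\tilde B'$.

Whatever directions are realized, $n$ times (15) is thus at least

$$\min_{\tilde B}\Big\{n|B-\tilde B|^2+\sum_l\sigma_l\|\tilde BC_l^{1/2}\|_*^2+\operatorname{tr}\tilde B\psi_n\tilde B'\Big\}.$$

These minima are bounded, so the minimizers tend to $B$. The minima therefore tend to the right side of (14). The empty family of matrices $C_l$ gives $\kappa^*\ge1$. □

We can now match the construction. For $l\ge0$, let $\Pi_l$ be the projection onto the coordinates with $2^{-l-1}<\nu_i\le2^{-l}$. Define

$$\Phi(B)=|B|^2+\sum_{l\ge0}2^{-l}\|B\Pi_l\|_*^2.$$

**Theorem 3.4.** Under (A1) and (A3)–(A5),

$$\tfrac\gamma4\min\{\Lambda_*,\Lambda_*^2\}\le\kappa^*-1\le K\min\{\Lambda,\Lambda^2\},\tag{16}$$

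$$\tfrac\gamma2\,\Phi(B)\le V^*(B)\le2K\,\Phi(B).\tag{17}$$

The upper bounds need only (A1) and (A3). They are attained by (5) with Hadamard directions, after a rotation in the case of (17).

Since $\Lambda=\max\{\nu_1,\Lambda_*\}$, (16) shows that $\kappa^*$ has order $1+\Lambda$, with constants depending only on $\gamma$. If $\nu_1\le2\nu_2$, it also gives the order of $\kappa^*-1$. It shows, too, that $\Sigma$ itself is not attainable.

**Proof.** For the upper bound in (16), use Theorem 3.2(i) if $\Lambda\le1$. Otherwise, use Theorem 3.2(ii) with $\kappa_i=\Lambda$.

For the lower bound, fix $k\ge2$, and let $\Pi$ project onto the first $k$ coordinates. Put $\sigma=\max\{\nu_k,2/k\}$ and $\eta=\gamma\nu_k^2/\sigma^2$. Then $\eta\phi_\sigma\le\gamma p_{\nu_k}$, so $\phi_\sigma\eta\Pi\prec f$. If $\kappa I$ is attained, (14) with $B=\Pi$ gives $k\kappa\ge\sigma\eta k^2+(1-\eta)k$. Since $k\sigma\ge2$,

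$$\kappa-1\ge\eta(k\sigma-1)\ge\frac{\gamma k\nu_k^2}{2\sigma}\ge\frac\gamma4\min\{k\nu_k,(k\nu_k)^2\}.$$

The lower bound in (17) is (14) with $C_l=\gamma\Pi_l$ and $\sigma_l=2^{-l-1}$.

For the upper bound, raise each $\nu_i$ to the value $2^{-l}$ of its block. Condition (A3) persists and becomes invariant under rotations within blocks. Rotate each block so that the corresponding columns of $B$ are orthogonal, with lengths $\beta_i>0$. In block $l$, these lengths sum to $N_l=\|B\Pi_l\|_*$. For $i$ in that block, put

$$\kappa_i=1+2^{1-l}N_l/\beta_i.$$

The sum of $1/\kappa_i$ over block $l$ is at most $2^{l-1}$, so its sum over blocks $0,\dots,l$ is less than $2^l$. Theorem 3.2(ii) applies and gives $V^*(B)\le K\sum_i\kappa_i\beta_i^2\le2K\Phi(B)$. □

Next, we drop (A4) and allow each direction to contain any mixture of time scales.

**Theorem 3.5.** Assume (A1), (A2), and (A5), and let $L=\lceil\log_2r\rceil$. For every nonsingular $B$,

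$$V_{\rm ind}(B)\le20(L+1)V^*(B),\qquad\kappa_{\rm ind}\le21(L+1)\kappa^*.\tag{18}$$

Conversely, for every $r$, there are a noise satisfying these conditions and a matrix $B$ for which both $V_{\rm ind}(B)/V^*(B)$ and $\kappa_{\rm ind}/\kappa^*$ are at least $(\log r)/(5+5K)$.

**Proof.** With $Q$ as in Lemma 3.1, put $Q_l=Q((2^{-l-1},2^{-l}])$ for $0\le l<L$. Let

$$A=\sum_{l<L}2^{-l}\|BQ_l^{1/2}\|_*^2.$$

By (6), Theorem 3.3 applies with $C_l=Q_l/5$ and $\sigma_l=2^{-l-1}$. It gives $V^*(B)\ge(8|B|^2+A)/10$.

Integrating (6) gives $R\preceq I$ and

$$R\preceq2\sum_{l<L}2^{-l}Q_l+(2/r)I.$$

Whenever $R\preceq\sum_lX_lX_l'$, we can write $R^{1/2}=\sum_lX_lU_l$ with contractions $U_l$, and so $\|BR^{1/2}\|_*\le\sum_l\|BX_l\|_*$. Using $\|B\|_*^2\le r|B|^2$ and the Cauchy–Schwarz inequality, we obtain

$$\|BR^{1/2}\|_*^2\le2(L+1)(|B|^2+A).$$

Together with (9), this proves the first bound in (18). Applied to $B=R^{1/2}$, that bound yields $(\operatorname{tr}R)^2\le20(L+1)\kappa^*\operatorname{tr}R$. The second bound follows from (9) and $\kappa^*\ge1$.

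For the converse, take independent Ornstein–Uhlenbeck components with $\nu_k=1/k$, and let $B=\operatorname{diag}(k^{-1/2})$. Put $h=\sum_{k\le r}1/k\ge\log r$. Theorem 3.2(i) gives $\kappa^*\le1+K$ and $V^*(B)\le(1+K)h$. The matrix $R$ is diagonal with $R_{kk}\ge1/(5k)$. Hence (9) gives $\kappa_{\rm ind}\ge h/5$ and $V_{\rm ind}(B)\ge h^2/5$. □

**Remark 3.3.** Condition (A2) cannot be dropped from (18). Let $F=|q_{2r}|^2/(4r^2)$, whose $2r$ translates by multiples of $\pi/r$ sum to one. Take $f=\chi I$, where

$$\chi(\omega)=1-(1-1/r)\sum_{k=1}^{r-1}F(\omega-2\pi k/r).$$

Then (A1) holds and $I/2\preceq R\preceq I$, so $\kappa_{\rm ind}\ge r/2$. Cycling through the coordinates gives the inflation factor $\sum_{k=0}^{r-1}\chi(2\pi k/r)<2$.

Our last result shows that two natural remedies do not remove the logarithmic loss. One is to schedule the coordinates adaptively. The other is to keep Bernoulli directions and process the data optimally.

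**Theorem 3.6.** Assume (A1) and (A3)–(A5), and suppose that a procedure attains $\kappa I$.

(i) If every $\Delta_t$ is a multiple of a coordinate vector, then $\kappa\ge\gamma\sum_k\nu_k$.

(ii) If $\Delta_{t,j}=d_j\varepsilon_{t,j}$, with fixed $d_j>0$ and independent random signs $\varepsilon_{t,j}$, then

$$\kappa\ge\frac\gamma6\min\Big\{1,\sum_{k\ge2}\nu_k^2\Big\}\sum_{k\ge2}\nu_k.$$

**Proof.** We use the prior and notation of the proof of Theorem 3.3.

For (i), suppose that coordinate $i$ is used in $n_i$ windows, and let $\tilde B_i$ be column $i$ of $\tilde B$. Note that $\tilde B_i=0$ if $n_i=0$. Since $f\succeq\gamma\operatorname{diag}(\phi_{\nu_i})$, Lemma 3.5 and the Cauchy–Schwarz inequality give

$$\mathcal E(f)\ge\gamma\sum_{i:\,n_i>0}\frac{\nu_i|\tilde B_i|^2}{n_i}\ge\frac\gamma n\Big(\sum_i\sqrt{\nu_i}\,|\tilde B_i|\Big)^2.$$

Insert this in (15) with $B=\operatorname{diag}(\sqrt{\nu_i})$, and pass to the limit as before. We obtain $\kappa\sum_i\nu_i\ge\gamma(\sum_i\nu_i)^2$.

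For (ii), let $d_i$ be the smallest amplitude, and rescale so that $d_i=1$. Reveal all the signs and all $m_j$ with $j\ne i$. The posterior variance of $m_i$ is then $(1+z'\Gamma^{-1}z)^{-1}$. Here $z=(\varepsilon_{t,i})_{t<n}$, and $\Gamma$ is the covariance of $(\Delta_t'\zeta_t)_{t<n}$ given the signs.

Let $c_j(\cdot)$ be the Fourier coefficients of $p_{\nu_j}$. By (A4), $\Gamma\succeq\gamma\tilde\Gamma$, where

$$\tilde\Gamma_{tu}=\sum_{j\ne i}\varepsilon_{t,j}\varepsilon_{u,j}c_j(t-u).$$

This matrix is independent of $z$. It satisfies $\tilde\Gamma\succeq bI$ with $b=\sum_{j\ne i}\nu_j^2$. Its diagonal entries equal $s=\sum_{j\ne i}c_j(0)\ge\sum_{j\ne i}\nu_j$.

By Parseval's identity and $p_{\nu_j}^2\le p_{\nu_j}$, we have $E|\tilde\Gamma-sI|^2\le ns$. The expected number of eigenvalues below $s/2$ is therefore at most $4n/s$. Consequently,

$$Ez'\Gamma^{-1}z\le\frac1\gamma E\operatorname{tr}\tilde\Gamma^{-1}\le\frac{n(2+4/b)}{\gamma s}.$$

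Jensen's inequality gives $\kappa\ge\gamma s/(2+4/b)\ge\gamma s\min\{1,b\}/6$. □

## 4. Hedging-Point Example

Consider $r$ products made on independent machines under hedging points $\theta_k$. In the Brownian model, the shortfall $S_k=\theta_k-x_k$ of the inventory $x_k$ is a stationary reflected Brownian motion. We take unit variance and drift $-\mu_k$, where $\mu_k>0$ is the spare capacity. The law of $S_k$ does not depend on $\theta_k$, and both parameter values are evaluated along the same simulated shortfall. With quadratic inventory costs, the profit rate $-\frac12\sum_k(\theta_k-S_k)^2$ has the form (1), with $g_k=S_k-ES_k$.

The process $S_k$ is reversible, $E[S_k(t)-S_k(0)]^2\sim t$ as $t\to0$, and its long-run variance is $1/(2\mu_k^4)$; see Whitt (Ref. 13) for the last value. After normalization, the measure $2\mu(d\lambda)/(\lambda T)$ of Lemma 3.1 for component $k$ is therefore a probability measure with second moment $2\mu_k^4$. Hence (A3) holds with

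$$\nu_k=\min\{1,\sqrt2\,T\mu_k^2/\pi\}.$$

By (6), condition (A4) holds with $\gamma$ equal to one fifth of the mean of $\min\{1,\lambda^2/(2\mu_k^4)\}$ under this measure. By Brownian scaling, this is an absolute constant.

Let $\mu_k=\mu_1/\sqrt k$ and $\Lambda=\sqrt2\,T\mu_1^2/\pi\le1$, so that $\nu_k=\Lambda/k$. Table 1 collects the resulting bounds. The first two rows apply to the inventory model itself. The others apply to Gaussian noise with the same covariance.

**Table 1.** Inflation factors for $\nu_k=\Lambda/k$.

| Method | Inflation factor | Theorem |
|---|---|---|
| Recursion (5), Hadamard directions | $\le1+K\Lambda^2$ | 3.2 |
| Recursion (5), any bounded i.i.d. directions | $\ge\gamma\Lambda\log r$ | 3.1 |
| Adaptive coordinate directions, any estimator | $\ge\gamma\Lambda\log r$ | 3.6 |
| Scaled Bernoulli directions, any estimator | $\ge\gamma\Lambda^3(\log r-1)/24$ | 3.6 |
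| Any procedure | $\ge1+\gamma\Lambda^2/4$ | 3.4 |

For a short enough window, two simulations are thus nearly as efficient as the full gradient, however many products there are. With independent directions, the window would have to shrink like $1/\log r$ merely to keep the inflation bounded.

## 5. Concluding Remarks

For the quadratic model with Gaussian noise satisfying (A3) and (A4), we have found the order of the best covariance obtainable from one difference per window. For all Gaussian noise of reversible type, the best independent directions are within a factor of order $\log r$ of optimal, and this order is sharp.

The constant $K$ has not been optimized, so the comparison concerns orders of growth and does not predict gains in small dimensions. The lower bounds for arbitrary procedures use Gaussian noise and do not exclude nonlinear estimators that exploit a particular non-Gaussian law. Noise whose law depends on the thresholds is not covered.

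When (A2) holds but (A4) fails or holds only with a very small $\gamma$, Theorems 3.1 and 3.5 determine $V^*(B)$ only within a factor of order $\log r$. Its exact order in that case remains open.
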